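\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Opacity of Extended Finite Automata: One Transition Suffices for Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extended finite automata (EFAs) describe discrete event systems whose states and events carry data. Deng, Qiu and Yang proved that current-state, initial-state and infinite-step opacity are undecidable for EFAs. We give a simpler proof. One EFA, made of a self-loop and an isolated state, settles the three properties together. It uses only linear arithmetic over $\mathbb{N}^3$, and the only external fact needed is the undecidability of halting for Turing machines. We also give a short proof of the companion result that the three properties are decidable without state parameters. Like the original algorithms, this second proof needs predicates that have decidable satisfiability and are closed under Boolean connectives and existential quantification.
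\end{abstract}

\begin{IEEEkeywords}
Opacity, discrete event systems, extended finite automata, undecidability
\end{IEEEkeywords}

\section{Introduction}

A discrete event system (DES) is \emph{opaque} if whatever an intruder sees of a secret behavior could also have come from a non-secret one. For finite automata, the usual notions of opacity are verified by state estimation \cite{wu,twoway}; see \cite{survey} for a recent overview. For infinite-state models, verification is often impossible. Undecidability is known, for example, for general transition systems \cite{bryans} and for labeled Petri nets \cite{tong}.

Deng, Qiu and Yang \cite{dqy} studied opacity for extended finite automata (EFAs), whose transitions test and update data. Their main result \cite[Theorems 1--3]{dqy} is that current-state, initial-state and infinite-step opacity are undecidable for EFAs. They complemented it with verification algorithms for Event-Parameters EFAs (EP-EFAs), which have no state parameter \cite[Theorems 4--6]{dqy}.

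Their undecidability proof, the only one we know of for this model, starts from Minsky's theorem on two-counter machines. Current-state and infinite-step opacity are related to reachability in a four-state EFA. Initial-state opacity takes a separate universality argument with two further five-state EFAs.

The proof below lets the \emph{observation function} detect halting. A secret self-loop runs a machine, and only halting configurations are visible. The non-secret state does nothing. The secret therefore leaks exactly when the machine halts. Since the system never changes its state tag, it makes no difference whether the intruder asks about the current tag, the initial tag or an intermediate one. We obtain the following.

\begin{enumerate}
\item One reduction proves all three undecidability theorems, without Minsky's theorem or a universality argument. It uses two state tags and one transition, and neither number can be lowered.
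\item Under the assumption on predicates that the algorithms of \cite{dqy} use (Assumption 2), one lemma on binary relations yields decidability for EP-EFAs. It replaces the symbolic observer, its inductive correctness proofs and the reverse automaton.
\end{enumerate}

Several ingredients are borrowed. Deriving undecidability of opacity from Turing machines goes back at least to Bryans \emph{et al.} \cite{bryans}. Coding a tape by two integers is classical \cite{minsky}. Reading the next configuration as an event parameter, checking it in a guard and storing it is the device of \cite{dqy}. Section V combines the minterms of symbolic automata \cite{minterm} with the backward estimates of Wu and Lafortune \cite{wu} and the two-way estimates of Yin and Lafortune \cite{twoway}, which also underlie \cite{dqy}.

Sections II and III recall the models and the problems. Section IV contains the undecidability proof, Section V treats EP-EFAs, and Section VI concludes.

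\section{Parametric Models}

We write $\mathbb{N}=\{0,1,\ldots\}$, $[m:n]=\{m,\ldots,n\}$, and $\epsilon$ for the empty string. The models are those of \cite{dqy}. Marked states play no role in opacity and are omitted.

\begin{definition}
An \emph{EFA} is a tuple $E=(Q,\Sigma,X,Q_0,Y,Y_0,R)$. Here $Q$ and $\Sigma$ are finite sets of state tags and event tags, and $X$ and $Y$ are the nonempty domains of event and state parameters. The initial tags are $Q_0\subseteq Q$, and the initial parameter values $Y_0\subseteq Y$ are given by a predicate. The finite set $R$ consists of \emph{symbolic transitions}
\[
q\xrightarrow[k]{\sigma:\varphi:\xi}q'
\]
with step-length $k\ge0$, a guard $\varphi$ on $Y\times X^k$ and an update $\xi:Y\times X^k\to Y$. For each $(y,\bar x)$ satisfying $\varphi$, this gives the \emph{concrete transition}
\[
(q,y)\xrightarrow{\sigma\langle\bar x\rangle}(q',\xi(y,\bar x)).
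\]
\end{definition}

\begin{definition}
An \emph{EP-EFA} $S=(Q,\Sigma,X,Q_0,T)$ is an EFA without state parameter and updates. Its states are the elements of $Q$. A transition in $T$ of step-length $k$ has a guard on $X^k$, which is the true predicate if $k=0$.
\end{definition}

A \emph{path} is a finite sequence of consecutive concrete transitions, and its \emph{label} is the string of their events $\sigma\langle\bar x\rangle$. A path may be empty; this is the implicit $\epsilon$-selfloop of \cite{dqy}. A \emph{run} is a path starting in $Q_0\times Y_0$, or in $Q_0$ for an EP-EFA. For $Q_1\subseteq Q_0$ and $Q_2\subseteq Q$, let $L_{Q_1}^{Q_2}$ be the set of labels of runs with first tag in $Q_1$ and last tag in $Q_2$.

\section{Problem Formulation and Assumptions}

\begin{itemize}
\item \textbf{\emph{Assumption 1}}: The intruder sees the data values that satisfy a given predicate $\vartheta$ on $X$. The \emph{observation} $o(u)$ of a label $u$ is obtained by erasing the event tags, then the values that violate $\vartheta$, and then the empty tuples. (In \cite{dqy} it is written $\theta(\mathfrak{D}(u))$.) Thus $o(u)\in U^*$, where $U$ is the set of nonempty tuples over $X$, called \emph{units}.

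\item \textbf{\emph{Assumption 2}} (needed only in Section V): Predicates include equality, have decidable satisfiability, and are effectively closed under substitution, Boolean connectives and existential quantification.
\end{itemize}

Closure under existential quantification is implicit in \cite{dqy}, whose Algorithm 1 quantifies the hidden parameters, negates the resulting predicates and tests satisfiability. Presburger arithmetic satisfies Assumption 2.

Fix sets $Q_s,Q_{ns}\subseteq Q$ of secret and non-secret tags. They need not be disjoint. The next definition restates \cite[Definitions 7--9]{dqy} as inclusions.

\begin{definition}\label{def:op}
The system is \emph{current-state opaque} if
\begin{equation}\label{eq:cso}
o(L_{Q_0}^{Q_s})\subseteq o(L_{Q_0}^{Q_{ns}}).
\end{equation}
For $Q_s,Q_{ns}\subseteq Q_0$, it is \emph{initial-state opaque} if
\begin{equation}\label{eq:iso}
o(L_{Q_s}^{Q})\subseteq o(L_{Q_{ns}}^{Q}).
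\end{equation}
It is \emph{infinite-step opaque} if
\begin{equation}\label{eq:inf}
D(Q_s)\subseteq D(Q_{ns}),
\end{equation}
where $D(Z)=\{(o(u),o(\hat u))\mid u\in L_{Q_0}^{Z},\ u\hat u\in L_{Q_0}^{Q}\}$.
\end{definition}

\begin{remark}
In $D(Z)$, the strings $u$ and $u\hat u$ may label unrelated runs. We call this the \emph{string form} of infinite-step opacity. The proof of \cite[Theorem 6]{dqy} uses the \emph{run form}, in which a single run labeled $u\hat u$ must have its tag in $Z$ after $u$. The two forms can differ when a string labels several runs, so we treat both.
\end{remark}

\section{Undecidability of Opacity in EFAs}

We use one classical fact: it is undecidable whether a given deterministic one-tape Turing machine halts when started on a blank tape \cite[Ch.~8]{minsky}.

\begin{theorem}\label{thm:main}
Current-state opacity, initial-state opacity and infinite-step opacity (in either form) are undecidable for EFAs. This holds already for two state tags, one symbolic transition of step-length $1$, $X=Y=\mathbb{N}^3$, and quantifier-free predicates of linear arithmetic.
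\end{theorem}

\begin{IEEEproof}
Let $\mathcal{M}$ be a Turing machine with a two-way infinite tape and symbols $[0:\beta-1]$, where $\beta\ge2$ and $0$ is the blank. Number its states so that $1$ is the start state and $0$ is the halting state. For each state $p\neq0$ and symbol $a$, it has one instruction: write $a'$, enter $p'$, and move right or left.

Code a configuration by $(c,l,r)\in\mathbb{N}^3$. Here $c=\beta p+a$ records the state $p$ and the scanned symbol $a$. The base-$\beta$ digits of $l$ and $r$ are the symbols to the left and right of the head, the nearest being least significant. The initial code is $y_0=(\beta,0,0)$. An instruction that moves right, onto a symbol $d$, is described by
\begin{equation}\label{eq:step}
\begin{split}
&c=\beta p+a\ \wedge\ c'=\beta p'+d\\
&\qquad\wedge\ l'=\beta l+a'\ \wedge\ r=\beta r'+d.
\end{split}
\end{equation}
For a left move, exchange $l,l'$ with $r,r'$. Let $\varphi(y,x)$, with $y=(c,l,r)$ and $x=(c',l',r')$, be the disjunction of these formulas over all instructions and all $d\in[0:\beta-1]$. Quotient and remainder modulo $\beta$ are unique. Hence, if $y$ codes a configuration, then $\varphi(y,x)$ holds exactly when $x$ codes its successor.

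Let $E_{\mathcal{M}}$ have $Q=Q_0=\{q_s,q_n\}$, $Y_0=\{y_0\}$, and the single transition
\[
q_s\xrightarrow[1]{\ \sigma\,:\,\varphi(y,x)\,:\,y\leftarrow x\ }q_s.
\]
Put $Q_s=\{q_s\}$, $Q_{ns}=\{q_n\}$ and $\vartheta(c,l,r)=[c<\beta]$, so that a configuration is visible exactly when it is halting. This instance is computable from $\mathcal{M}$.

If $y_0,y_1,\ldots$ is the computation of $\mathcal{M}$, then the runs from $q_s$ have the labels $\sigma\langle y_1\rangle\cdots\sigma\langle y_j\rangle$, $j\ge0$. The only run that starts or ends at $q_n$ is the empty run at $q_n$.

\emph{Suppose $\mathcal{M}$ does not halt.} Then every observation is empty, and each tag has its empty run. Both sides of (\ref{eq:cso}) and (\ref{eq:iso}) equal $\{\epsilon\}$, and both sides of (\ref{eq:inf}) equal $\{(\epsilon,\epsilon)\}$. All three properties hold.

\emph{Suppose $\mathcal{M}$ halts,} after $h\ge1$ steps. Then a run from $q_s$ to $q_s$ has the observation $\langle y_h\rangle$. It lies in the left sides of (\ref{eq:cso}) and (\ref{eq:iso}), whose right sides are still $\{\epsilon\}$. Also $(\langle y_h\rangle,\epsilon)\in D(Q_s)$, while every pair in $D(Q_{ns})$ has first component $\epsilon$. All three properties fail.

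Both cases apply to either form of $D$. So each property holds if and only if $\mathcal{M}$ does not halt.
\end{IEEEproof}

\begin{remark}
Two tags and one transition are necessary. With one tag, or with no transition, Definition~\ref{def:op} shows that each property fails exactly when $Y_0\ne\varnothing$, $Q_0\cap Q_s\neq\varnothing$ and $Q_0\cap Q_{ns}=\varnothing$. One satisfiability test decides this.
\end{remark}

\begin{remark}
The special features of the instances in \cite{dqy} can be kept if desired. First, the argument only needs $\varphi$ to describe one step and $\vartheta$ to recognize halting, so it applies equally to the two-counter predicates used there. Second, take $Q_0=\{q_s\}$, hide all data, and add a transition of step-length $0$ from $q_s$ to $q_n$ with guard $c<\beta$. As in \cite{dqy}, (\ref{eq:cso}) and (\ref{eq:inf}) then hold exactly when $q_n$ is reachable, that is, when $\mathcal{M}$ halts.
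\end{remark}

\section{Opacity of EP-EFAs}

Let $S$ be an EP-EFA with $N$ states and $M$ transitions, each of step-length at most $K$.

\subsection{State Estimates of EP-EFAs}

For $w\in U^*$, let $\rho_w$ be the set of pairs $(q,q')$ such that some path from $q$ to $q'$ has observation $w$. For $\alpha\in U\cup\{\epsilon\}$, define $\Delta_\alpha$ in the same way from paths of length one. A transition shows at most one unit, so a path can be cut between any two units. Composing relations from left to right, we get
\begin{equation}\label{eq:rho}
\rho_\epsilon=\Delta_\epsilon^*,\qquad
\rho_\alpha=\rho_\epsilon\Delta_\alpha\rho_\epsilon,\qquad
\rho_{ww'}=\rho_w\rho_{w'}
\end{equation}
for $\alpha\in U$, where the star is reflexive transitive closure.

The \emph{forward estimate} $F(w)=Q_0\rho_w$ is the set of states where a run with observation $w$ can end. The \emph{backward estimate} $B(w)=\rho_wQ$ is the set of states where a path with observation $w$ can start. Put
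\[
\mathcal{F}=\{F(w)\mid w\in U^*\},\qquad
\mathcal{B}=\{B(w)\mid w\in U^*\}.
\]

\begin{lemma}\label{lem:est}
Under Assumption 2, the families $\mathcal{F},\mathcal{B}\subseteq2^Q$ are computable with $M+K2^M$ satisfiability tests.
\end{lemma}

\begin{IEEEproof}
For a transition $t$ with guard $\varphi$ and step-length $n$, and for $k\in[0:K]$, let $\psi_{t,k}(z_1,\ldots,z_k)$ be
\begin{multline*}
\exists x_1\cdots\exists x_n\Big[\varphi(\bar x)\wedge
\bigvee_{I}\Big(\bigwedge_{i\notin I}\neg\vartheta(x_i)\\
\wedge\bigwedge_{j=1}^{k}\big(\vartheta(x_{i_j})\wedge z_j=x_{i_j}\big)\Big)\Big],
\end{multline*}
where $I=\{i_1<\cdots<i_k\}$ ranges over the $k$-element subsets of $[1:n]$. It says that $t$ can fire with observation $\langle z_1,\ldots,z_k\rangle$, or with observation $\epsilon$ if $k=0$. Testing the $M$ formulas $\psi_{t,0}$ gives $\Delta_\epsilon$.

For each $k\in[1:K]$ and $T'\subseteq T$, test the minterm
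\[
\bigwedge_{t\in T'}\psi_{t,k}\ \wedge\bigwedge_{t\in T\setminus T'}\neg\psi_{t,k}.
\]
Every unit $\alpha$ of length $k$ satisfies exactly one of these, and $\Delta_\alpha$ is then the set of source--target pairs of $T'$. Units longer than $K$ have $\Delta_\alpha=\varnothing$. We thus obtain the list of all distinct relations $\Delta_\alpha$ with $\alpha\in U$, and hence of all $\rho_\alpha$. There are at most $2^M$ of them.

By (\ref{eq:rho}), $\mathcal{F}$ is the least family that contains $Q_0\rho_\epsilon$ and is closed under the maps $Z\mapsto Z\rho_\alpha$. Likewise, $\mathcal{B}$ is the least family that contains $Q$ and is closed under the maps $Z\mapsto\rho_\alpha Z$. A search in the finite set $2^Q$ finds both.
\end{IEEEproof}

\subsection{Verification of Opacity of EP-EFAs}

Call $Z\subseteq Q$ \emph{safe} if $Z\cap Q_s=\varnothing$ or $Z\cap Q_{ns}\neq\varnothing$.

\begin{theorem}\label{thm:dec}
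An EP-EFA is
\begin{enumerate}
\item current-state opaque if and only if every $F\in\mathcal{F}$ is safe;
\item initial-state opaque if and only if every $B\in\mathcal{B}$ is safe;
\item infinite-step opaque in the run form if and only if $F\cap B$ is safe for all $F\in\mathcal{F}$ and $B\in\mathcal{B}$.
\end{enumerate}
Under Assumption 2, these properties are decidable, and so is the string form of infinite-step opacity.
\end{theorem}

\begin{IEEEproof}
For $Z=Q_s$ and for $Z=Q_{ns}$, the definitions give
\begin{align*}
w\in o(L_{Q_0}^{Z})&\iff F(w)\cap Z\ne\varnothing,\\
w\in o(L_{Z}^{Q})&\iff B(w)\cap Z\ne\varnothing,\\
(w,\hat w)\in D(Z)&\iff F(w)\cap B(\hat w)\cap Z\ne\varnothing,
\end{align*}
with $Z\subseteq Q_0$ in the second line and the run form in the third. This proves 1)--3), and Lemma~\ref{lem:est} makes them decidable.

For the string form, we may assume $Q_0\ne\varnothing$ and apply the subset construction. The states of $S'$ are the nonempty sets $Z\subseteq Q$, and its initial state is $Q_0$. Given $Z$, $\sigma$ and $k$, consider the transitions of $S$ with source in $Z$, tag $\sigma$ and step-length $k$. For each nonempty subset $T'$ of them, give $S'$ a transition with the same tag and step-length from $Z$ to the set of targets of $T'$. Its guard says that, among the transitions considered, exactly those in $T'$ are enabled. Omit it if this guard is unsatisfiable.

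The runs of $S$ and $S'$ have the same labels. Each such label $u$ has a unique run in $S'$, which ends in the set of all states that $u$ reaches in $S$. Declare $Z$ secret if it meets $Q_s$, and non-secret if it meets $Q_{ns}$. The string form of (\ref{eq:inf}) for $S$ is then the run form for $S'$, which 3) decides.
\end{IEEEproof}

\begin{remark}
The nonempty members of $\mathcal{F}$ and $\mathcal{B}$ are the state estimates of $S$ and of its reverse, so 1)--3) are the criteria of \cite[Theorems 4--6]{dqy}. Checking them takes $M+K2^M$ satisfiability tests with at most $K$ free variables each. For $N,M,K\ge1$, this is at most the count $2^{N+MK}$ stated in \cite{dqy}. Apart from forming and testing the formulas, and up to polynomial factors, the work is $2^{N+M}$ for 1) and 2), and $2^{N+M}+4^N$ for 3). For the string form, these bounds apply to $S'$ in place of $S$.
\end{remark}

\section{Conclusion}

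A secret self-loop that stays invisible until a machine halts, placed beside an idle non-secret state, proves all three opacity properties undecidable for EFAs. Without the state parameter, an observation matters only through a relation on a finite set of states. Under Assumption 2 these relations are computable, and the three properties become decidable.

\end{document}
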